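\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\bE{\mathbb E}
\def\bC{\mathbb C}
\def\bM{\mathbb M}
\def\bZ{\mathbb Z}
\def\cA{\mathcal A}
\def\cE{\mathcal E}
\def\cF{\mathcal F}
\def\cH{\mathcal H}
\def\cL{\mathcal L}
\def\cU{\mathcal U}
\def\cW{\mathcal W}
\def\sA{\mathsf A}
\def\sP{\mathsf P}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Tensor GUE matrices and their conjugates]{Strong limits of tensor GUE matrices together with their conjugates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Collins and Yuan showed that large independent GUE matrices, each acting on more than half of the legs of a tensor product, are strongly asymptotically free. The limit thus forgets which legs they act on. We show that the legs become visible again when the matrices are considered together with their complex conjugates.
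We take a fixed number of tensor GUE or Haar unitary matrices whose supports cover the legs, and we assume that every nonempty overlap has dimension much larger than the logarithm of the total dimension. We determine the strong limit, in probability, in every fixed mixed tensor power. In the unitary case, after removing the invariant vectors, it is an explicit sum of quasi-regular representations of a right-angled Artin group, indexed by colorings of the legs.
This yields the limiting spectral gap of the associated quantum tensor product expanders, which is governed by single legs at order one and by cuts at each higher order. When the supports intersect pairwise, we find all outliers of the associated quantum channel, with their exact multiplicities.
\end{abstract}

\maketitle

\section{Introduction and statement of main results}

\subsection{Motivating considerations}

A tuple of random matrices converges strongly if the operator norm of every non-commutative polynomial in the matrices tends to the norm of the same polynomial in some limiting operators. This was established for independent GUE matrices by Haagerup and Thorbj{\o}rnsen \cite{HT}, and for Haar unitaries by Collins and Male \cite{CM}.

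Quantum spin systems lead to \emph{tensor GUE} matrices $X_i$, which act as a GUE on a set $J_i$ of legs of $(\bC^N)^{\otimes m}$ and trivially elsewhere. Their limit in moments is described by epsilon-freeness \cite{ChC}, and a related model was used by Magee and Thomas \cite{MT} to represent right-angled Artin groups. Collins and Yuan \cite{CY} proved strong asymptotic freeness when $|J_i|>m/2$, under a growth condition on $m$. Chen, Garza-Vargas and van Handel \cite[Theorem 9.8]{CGV} then proved strong convergence for every fixed family of supports; see also \cite{CaC}.

In these theorems, the limit depends on the supports only through the list of pairs that intersect. In the range of \cite{CY} it does not depend on them at all. We ask what happens when the matrices act on observables instead of states: \emph{what does the joint strong limit of $X_i\otimes I$ and $I\otimes\overline{X_i}$ remember about the sets $J_i$?}

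Here is an example. Take three independent Haar unitaries on $m$ qubits, let $m\to\infty$, and consider the quantum channel
\begin{align}\label{eq-channel}
 \Phi(Y)=\frac1{2k}\sum_{i=1}^k\left(U_iYU_i^*+U_i^*YU_i\right)
\end{align}
with $k=3$. By Hastings' theorem \cite{Has}, its nontrivial eigenvalues have modulus at most $\sqrt5/3+o(1)$. We will see that this stays true if one of the unitaries skips the first qubit. If two of them skip it, then exactly three eigenvalues detach and converge to $7/9$. In all three situations, the unitaries themselves are strongly asymptotically free.

For matrices acting on the whole space, conjugates are well understood. After the work of Hastings and Harrow \cite{HH} on tensor product expanders, Bordenave and Collins \cite{BC} proved that mixed tensor powers of Haar unitaries converge strongly to the regular representation of the free group, once the invariant vectors are removed. This was extended to growing powers in \cite{MS,CGV}. With overlapping supports there is a new difficulty: the vectors that are invariant for one support are not preserved by the other matrices, so they cannot be split off. Expanders made of local gates have been constructed by other means, see \cite{ABHHT}, and eigenvalue clusters indexed by the support of an observable were observed for local random Lindbladians in \cite{WPL}. To our knowledge, neither the strong limit nor the limiting gap was known for overlapping supports.

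Our proof starts from two known ideas. The first is to bound the moments of a Gaussian matrix through creation operators acting on polynomials of low degree, as in Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{BKNPW}; see also \cite{BKM}. The second is to deduce strong convergence from Toeplitz relations in an ultraproduct, as in Shlyakhtenko \cite{Shl} and Gao and Kunnawalkam Elayavalli \cite{GK}. Here the Toeplitz relations fail by projections onto maximally entangled states. For one leg and one pair of copies, this is the familiar defect between left and right creation operators \cite{Voi}. In general the projections carry the geometry of the supports, and our main task is to control all representations of the resulting algebra. We work under two restrictions:

(1) The number of matrices and the tensor power are fixed.

(2) Two supports that meet must share a subsystem of large dimension.

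\noindent The legs themselves may be qubits.

\subsection{Statement of the results and organization}

Let $N\ge2$ and $\cH=(\bC^N)^{\otimes m}$. Let $J_1,\dots,J_k$ be nonempty subsets of $[m]=\{1,\dots,m\}$, not necessarily distinct. Take $k$ independent GUE matrices $X_{J_i}$ of size $N^{|J_i|}$, normalized by $\bE X_{J_i}^2=I$, and $k$ independent Haar unitaries $U_{J_i}$ of the same sizes. In the notation of \cite{CY}, put
\begin{align*}
 X_i=X_{J_i}\tilde\otimes_{J_i}I_N^{\otimes(m-|J_i|)},\qquad
 U_i=U_{J_i}\tilde\otimes_{J_i}I_N^{\otimes(m-|J_i|)},
\end{align*}
which means that the random matrix is placed on the legs $J_i$. Define
\begin{align*}
 \beta=\min\{|J_i\cap J_j|:\ i,j\in[k],\ J_i\cap J_j\ne\emptyset\}.
\end{align*}
The integer $k$ is fixed, while $N$, $m$ and the $J_i$ depend on a parameter $n\to\infty$. Our standing assumption is the following.

\smallskip
\noindent{\bf (H)} \emph{The sets $J_i$ cover $[m]$, the family $\big\{\{i:a\in J_i\}:a\in[m]\big\}$ of subsets of $[k]$ does not depend on $n$, and $N^{-\beta}m\ln N\to0$.}
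\smallskip

The second condition can always be arranged along a subsequence. The third holds for fixed supports as $N\to\infty$. It also follows from the hypothesis $N^{-\alpha}m^3\ln^3N\to0$ of \cite{CY}, because $\alpha=\min_i(2|J_i|-m)\le\beta$.

The limits are expressed through the right-angled Artin group
\begin{align*}
 G=\langle g_1,\dots,g_k\mid g_ig_j=g_jg_i\ \text{ if }J_i\cap J_j=\emptyset\rangle
\end{align*}
and its subgroups $G_S=\langle g_i:i\in S\rangle$ for $S\subseteq[k]$. We write $\lambda_{G/K}$ for the quasi-regular representation on $\ell^2(G/K)$.

Fix disjoint sets $\cU_+,\cU_-$ of sizes $t_+,t_-$, with nonempty union $\cU$, and let $\cW=\cH^{\otimes\cU}$. A \emph{letter} is a pair $x=(i,u)\in[k]\times\cU$, and its sign is $\epsilon(x)=\pm1$ for $u\in\cU_\pm$. The operator $X_x$ acts on the copy $u$ of $\cH$, as $X_i$ if $u\in\cU_+$ and as $\overline{X_i}$ if $u\in\cU_-$. We define $U_x$ in the same way, and we let $g_x\in G^{\cU}$ be $g_i$ in the coordinate $u$.

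A \emph{link} is a triple $(i,u,v)\in[k]\times\cU_+\times\cU_-$. A \emph{pattern} is a set of links of the form
\begin{align}\label{eq-pattern}
 \Sigma=\{(i,u,v):\ (u,v)\in M_a\text{ for all }a\in J_i\},
\end{align}
where each $M_a$, $a\in[m]$, is a partial matching between $\cU_+$ and $\cU_-$. Set
\begin{align*}
 H_\Sigma=\langle g_{(i,u)}g_{(i,v)}:(i,u,v)\in\Sigma\rangle\le G^{\cU},
 \qquad \lambda_\Sigma=\lambda_{G^{\cU}/H_\Sigma}.
\end{align*}
Let $F$ be the distribution function of the semicircle law, and let $f=e^{2\pi\sqrt{-1}F}$. Then $f$ maps $(-2,2)$ bijectively onto the unit circle minus $\{1\}$. Let $\varphi$ be the inverse map, extended by $\varphi(1)=0$, and put $s^\Sigma_x=\varphi\big(\lambda_\Sigma(g_x)^{\epsilon(x)}\big)$.

\begin{theorem}\label{Thm-1}
Assume {\rm(H)} and fix $t_+,t_-$. For every non-commutative polynomial $q$,
\begin{align*}
 \big\|q\big((X_x)_x\big)\big\|\longrightarrow\max_\Sigma\big\|q\big((s_x^\Sigma)_x\big)\big\|
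\end{align*}
in probability, where the maximum is over all patterns.
\end{theorem}

For $t_+=t_-=1$, the operators $X_x$ are the left and right multiplications by the $X_i$ on $\bM_{N^m}(\bC)$. The patterns are then the sets $S=\{i:J_i\cap T=\emptyset\}$ with $T\subseteq[m]$, and the limit is the sum of the bimodules $L^2(LG)\otimes_{LG_S}L^2(LG)$ over the group von Neumann algebra $LG$.

Next, let $g_i$ act on $\cW$ by $U_i^{\otimes t_+}\otimes\overline{U_i}^{\otimes t_-}$. Let $\pi_{t_+,t_-}$ be the restriction of this representation of $G$ to the orthogonal complement of the vectors that are invariant under the whole unitary group of $\cH$. Put $\kappa=t_+!$ if $t_+=t_-$, and $\kappa=0$ otherwise. For a coloring $c:[m]\to\{0,1,\dots,\kappa\}$, let
\begin{align*}
 S(c)=\{i\in[k]:\ c\text{ is constant and nonzero on }J_i\}.
\end{align*}
We call $c$ \emph{admissible} unless it is a nonzero constant.

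\begin{theorem}\label{Thm-2}
Assume {\rm(H)} and fix $t_+,t_-$. For every $z\in\bC[G]$,
\begin{align*}
 \|\pi_{t_+,t_-}(z)\|\longrightarrow\max_{c\ \mathrm{admissible}}\big\|\lambda_{G/G_{S(c)}}(z)\big\|
\end{align*}
in probability.
\end{theorem}

For $m=1$, Theorem \ref{Thm-2} is the result of \cite{BC} for a fixed tensor power. For $(t_+,t_-)=(1,0)$ and fixed supports, Theorem \ref{Thm-1} is the result of \cite{CGV}. We use neither of them.

Let $\mu=\frac1{2k}\sum_i(g_i+g_i^{-1})$. The number $\Lambda_t=\|\pi_{t,t}(\mu)\|$ measures the quality of the $U_i^{\pm1}$ as a quantum tensor product expander of order $t$. Let $\varrho(S)=\|\lambda_{G/G_S}(\mu)\|$ be the spectral radius of the simple random walk on $G/G_S$.

\begin{corollary}\label{Coro-1}
Assume {\rm(H)} and $m\ge2$.
\begin{enumerate}
\item[(1)] In probability, for each fixed $t\ge2$,
\begin{align*}
 \Lambda_1&\longrightarrow\max_{a\in[m]}\varrho\big(\{i:a\notin J_i\}\big),\\
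 \Lambda_t&\longrightarrow\max_{\emptyset\ne T\subsetneq[m]}\varrho\big(\{i:J_i\subseteq T\text{ or }J_i\cap T=\emptyset\}\big).
\end{align*}
\item[(2)] If $N\to\infty$, these values are optimal: they are lower bounds for $\liminf\Lambda_1$ and $\liminf\Lambda_t$ when the $U_{J_i}$ are replaced by arbitrary unitaries.
\item[(3)] If $k\ge2$ and the intersection graph of $J_1,\dots,J_k$ is connected, both limits are at most $1-(2-\sqrt3)/k$. Moreover, for every $\delta>0$, with probability tending to one, the Hilbert--Schmidt norm satisfies
\begin{align*}
 \sum_{i=1}^k\|[X_i,Y]\|_2^2\ge\Big(1-\frac{\sqrt3}2-\delta\Big)\|Y\|_2^2
 \quad\text{for all traceless }Y\in\bM_{N^m}(\bC).
\end{align*}
\end{enumerate}
\end{corollary}

The limiting gap is therefore the same at all orders $t\ge2$. An example in Section \ref{sec:proof 2} shows that it can be strictly smaller than at order one. Part (3) applies to the nearest neighbor chain $J_i=\{i,i+1\}$ that motivates \cite{CY}.

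When the supports intersect pairwise, as they do in \cite{CY}, the outliers can be listed. For $0\le r\le k$, let
\begin{align*}
 \vartheta_r=\frac1{2k}\Big(2r-1+\frac{2k-1}{2r-1}\Big),\qquad
 D_r=\sum_{\substack{T\subseteq[m]\\ \#\{i:\,J_i\cap T=\emptyset\}=r}}(N^2-1)^{|T|}.
\end{align*}
We call $r$ \emph{supercritical} if $2r-1>\sqrt{2k-1}$.

\begin{theorem}\label{Thm-3}
Assume {\rm(H)}, $k\ge2$, and $J_i\cap J_j\ne\emptyset$ for all $i,j$. Fix a sufficiently small $\delta>0$. With probability tending to one, the channel \eqref{eq-channel} has exactly $D_r$ eigenvalues, counted with multiplicity, within $\delta$ of $\vartheta_r$ for each supercritical $r$, and all its other eigenvalues have modulus at most $\sqrt{2k-1}/k+\delta$.
\end{theorem}

The case $r=k$ is the trivial eigenvalue. Hence $\Phi$ asymptotically satisfies the Ramanujan bound $\sqrt{2k-1}/k$ if and only if every leg is skipped by at most $(1+\sqrt{2k-1})/2$ of the unitaries. The expression for $\vartheta_r$ is Grigorchuk's cogrowth formula \cite{Gri} for a free factor of rank $r$.

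Section \ref{sec:preliminary} collects facts on tensors, Gaussian polynomials and right-angled Artin groups. The three theorems are proved in Sections \ref{sec:proof 1}, \ref{sec:proof 2} and \ref{sec:proof 3}, and the corollary in Section \ref{sec:proof 2}. Section \ref{sec:open} lists some questions.

\section{Preliminaries}\label{sec:preliminary}

\subsection{Tensor products}

The \emph{support} of a letter $(i,u)$ is $J_i\times\{u\}$. A link $\ell=(i,u,v)$ has support $J_i\times\{u,v\}$, and its \emph{ends} are $(i,u)$ and $(i,v)$. We use $\perp$ to indicate disjoint supports. Two links $(i,u,v)$ and $(j,u',v')$ \emph{conflict} if their supports meet and $(u,v)\ne(u',v')$.

If a set $\Sigma$ of links has no conflict, then
\begin{align*}
 M_a(\Sigma)=\{(u,v):\ (i,u,v)\in\Sigma\text{ for some $i$ with }a\in J_i\}
\end{align*}
is a partial matching. A pattern \eqref{eq-pattern} has no conflict and satisfies $M_a(\Sigma)\subseteq M_a$. Consequently, $\Sigma$ is a pattern if and only if it has no conflict and
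\begin{align}\label{eq-closed}
 (u,v)\in M_a(\Sigma)\text{ for all }a\in J_j\quad\Longrightarrow\quad(j,u,v)\in\Sigma .
\end{align}
Under (H), the set of patterns thus does not depend on $n$. Neither does the family of sets $S(c)$ with $c$ admissible. Indeed, we may give the color $0$ to all legs outside $\bigcup_{i\in S(c)}J_i$ without changing $S(c)$, and then $c(a)$ depends only on $\{i:a\in J_i\}$.

Write $X_{J_i}=N^{-|J_i|/2}\sum_\nu\gamma_{i,\nu}B_{i,\nu}$, where the $\gamma_{i,\nu}$ are independent standard real Gaussians and $(B_{i,\nu})_\nu$ is a Hilbert--Schmidt orthonormal basis of Hermitian matrices. For $x=(i,u)$, let $E_{x,\nu}$ be $N^{-|J_i|/2}B_{i,\nu}$, conjugated if $u\in\cU_-$, placed on the support of $x$. Thus $X_x=\sum_\nu\gamma_{i,\nu}E_{x,\nu}$.

For $\ell=(i,u,v)$, let $\sP_\ell$ be the product over $a\in J_i$ of the projections onto the Bell vector $N^{-1/2}\sum_be_b\otimes e_b$ in the two legs $(a,u)$ and $(a,v)$.

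\begin{lemma}\label{Lem-tensor}
Let $x,y$ be letters and $\ell,\ell'$ be links.
\begin{enumerate}
\item[(1)] $\sum_\nu E_{x,\nu}^2=I$, and $\sum_\nu|\langle\eta,E_{x,\nu}\zeta\rangle|^2\le N^{-\beta}\|\eta\|^2\|\zeta\|^2$ for $\eta,\zeta\in\cW$.
\item[(2)] If $x,y$ are the ends of $\ell$, then $\sum_\nu E_{x,\nu}E_{y,\nu}=\sP_\ell$ and $E_{x,\nu}\sP_\ell=E_{y,\nu}\sP_\ell$. If $x=(i,u)$ and $y=(i,u')$ are distinct and have the same sign, then $\|\sum_\nu E_{x,\nu}E_{y,\nu}\|\le N^{-\beta}$.
\item[(3)] If $x\not\perp y$, the block matrix with entry $E_{x,\nu}E_{y,\nu'}$ in row $\nu'$ and column $\nu$ has norm at most $N^{-\beta}$.
\item[(4)] If $x\not\perp\ell$, then $\|\sum_\nu E_{x,\nu}\sP_\ell E_{x,\nu}\|\le N^{-2\beta}$.
\item[(5)] If $\ell,\ell'$ conflict, then $\|\sP_\ell\sP_{\ell'}\|\le N^{-\beta}$. Otherwise $\sP_\ell$ and $\sP_{\ell'}$ commute.
\end{enumerate}
\end{lemma}

\begin{proof}
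Let $e_{bc}$ denote matrix units. Completeness of the basis gives
\begin{align*}
 \sum_\nu B_{i,\nu}\otimes\overline{B_{i,\nu}}=\sum_{b,c}e_{bc}\otimes e_{bc},\qquad
 \sum_\nu B_{i,\nu}\otimes B_{i,\nu}=\sum_{b,c}e_{bc}\otimes e_{cb}.
\end{align*}
This proves (2), since the second sum is the flip, and since $B\otimes I$ and $I\otimes B^T$ agree on the maximally entangled vector.

It also shows that $Y\mapsto\sum_\nu E_{x,\nu}YE_{x,\nu}$ is the normalized partial trace over the support of $x$. This map is unital, and on one leg it sends the Bell projection to $N^{-2}I$. We obtain (4) and the first part of (1). For $x=(i,u)$, the second sum in (1) is $N^{-|J_i|}$ times the squared Hilbert--Schmidt norm of an unnormalized partial trace of $\zeta\eta^*$. That partial trace has trace norm at most $\|\eta\|\|\zeta\|$, which completes (1).

In (3), let $x=(i,u)$ and $y=(j,u)$. Replacing either basis by another orthonormal basis of the complex matrix space multiplies the block matrix by a unitary. We may therefore use tensor products of matrix units, and the block matrix becomes a tensor product over the legs. A leg in only one of $J_i,J_j$ contributes the row or the column $(N^{-1/2}e_{bc})_{b,c}$, which has norm one. A leg in $J_i\cap J_j$ contributes
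\begin{align*}
 \frac1N\sum_{b,c,b',c'}e_{bc}e_{b'c'}\otimes e_{b'b}\otimes e_{c'c}
 =\frac1N\sum_{b,c,c'}e_{bc'}\otimes e_{cb}\otimes e_{c'c},
\end{align*}
which is $1/N$ times a permutation matrix. The norm is thus $N^{-|J_i\cap J_j|}$.

Finally, the product of two Bell projections with exactly one leg in common has norm $1/N$, and two Bell projections commute in all other cases. This gives (5).
\end{proof}

For $x=y$, the block matrix in (3) is the one used in \cite{BKNPW} to measure non-commutativity.

\subsection{Gaussian polynomials}

Let $\cL_p$ be the space of $\cW$-valued polynomials of degree at most $p$ in the $\gamma_{i,\nu}$, with the Gaussian $L^2$ norm. The partial derivative $\partial_{i,\nu}$ has adjoint $\partial_{i,\nu}^*=\gamma_{i,\nu}-\partial_{i,\nu}$, and $[\partial_{i,\nu},\partial_{j,\nu'}^*]=\delta_{ij}\delta_{\nu\nu'}$. The operator $\sum\partial_{i,\nu}^*\partial_{i,\nu}$ multiplies a Hermite polynomial by its degree. Hence, for $\eta,\eta_\nu\in\cL_p$,
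\begin{align}\label{ineq-number}
 \sum_\nu\|\partial_{i,\nu}\eta\|^2\le p\|\eta\|^2,\qquad
 \Big\|\sum_\nu\partial_{i,\nu}^*\eta_\nu\Big\|^2\le(p+1)\sum_\nu\|\eta_\nu\|^2,
\end{align}
the second inequality being dual to the first one on $\cL_{p+1}$. For $x=(i,u)$, we put
\begin{align*}
 \sA_x=\sum_\nu E_{x,\nu}\,\partial_{i,\nu}^* .
\end{align*}
Then $\sA_x+\sA_x^*$ is multiplication by the random matrix $X_x$.

\subsection{Right-angled Artin groups}

For $S\subseteq[k]$, let $r_S:G\to G_S$ be the homomorphism that fixes $g_i$ for $i\in S$ and kills the other generators. For $L\subseteq[k]$, put
\begin{align*}
 L^\perp=\{i\in[k]:\ J_i\cap J_j=\emptyset\text{ for all }j\in L\}.
\end{align*}
A \emph{syllable} is a nontrivial power of a generator. A product of syllables is \emph{reduced} if no two syllables with the same index can be made adjacent by exchanging neighbors whose indices are distinct and commute. By Green's normal form theorem \cite{Gre}, two reduced expressions of the same element differ by such exchanges.

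The next lemma is standard; compare \cite[Proposition 3.4]{AM}. We include the proof because we need the precise form of the index set.

\begin{lemma}\label{Lem-intersection}
An intersection of conjugates of $G_{S_1},\dots,G_{S_d}$ is conjugate to $G_{S_1\cap\dots\cap S_d\cap L^\perp}$ for some $L\subseteq[k]$.
\end{lemma}

\begin{proof}
By induction it suffices to treat $G_S\cap wG_{S'}w^{-1}$. Up to conjugation, we may assume that $w$ has the fewest syllables in its double coset $G_SwG_{S'}$. Let $L$ be the set of indices in a reduced expression of $w$. The intersection clearly contains $G_{S\cap S'\cap L^\perp}$.

Conversely, suppose that $hw=wh'$, with reduced words $h\in G_S$ and $h'\in G_{S'}$. By minimality, no syllable of $w$ with index in $S$ can be moved to the front of $w$, and none with index in $S'$ can be moved to its end. Hence $hw$ and $wh'$ are reduced. The first syllable of $h$ can therefore be brought to the front of $wh'$, and it does not come from $w$. It comes from $h'$ and passes all of $w$, so its index lies in $S\cap S'\cap L^\perp$. We cancel it and conclude by induction on the length of $h$.
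\end{proof}

Servatius \cite{Ser} proved that the centralizer of a cyclically reduced element with set of indices $L$ is the direct product of $G_{L^\perp}$ and a free abelian group. We use this in the following form.

\begin{lemma}[\cite{Ser}]\label{Lem-Servatius}
The centralizer $Z(y)$ of any $y\in G$ has a normal subgroup with abelian quotient that is conjugate in $G$ to some $G_{L^\perp}$, where $L\neq\emptyset$ if $y\ne1$.
\end{lemma}

If $K_0$ is normal in $K\le G$ and $K/K_0$ is abelian, then the trivial representation of $K$ is weakly contained in $\lambda_{K/K_0}$. Inducing to $G$, we get
\begin{align}\label{ineq-amenable}
 \|\lambda_{G/K}(z)\|\le\|\lambda_{G/K_0}(z)\|,\qquad z\in\bC[G].
\end{align}
Combined with Kesten's theorem \cite{Kes}, this shows that if the free group on $h_1,\dots,h_r$ acts on a set $\Omega$ with cyclic or trivial stabilizers, then
\begin{align}\label{ineq-Kesten}
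 \Big\|\sum_{j=1}^r(h_j+h_j^{-1})\Big\|_{\ell^2(\Omega)\to\ell^2(\Omega)}\le2\sqrt{2r-1}.
\end{align}

Our last tool is a theorem of Crisp and Laca. Given a finite simple graph, call a family of isometries $(W_x)$ indexed by its vertices a \emph{Toeplitz family} if $W_x$ commutes with $W_y$ and $W_y^*$ for adjacent $x,y$, and $W_x^*W_y=0$ for distinct non-adjacent $x,y$.

\begin{lemma}[{\cite[Theorem 24]{CL}}]\label{Lem-CL}
Let $(W_x)$ and $(W_x')$ be Toeplitz families for the same graph. If some nonzero vector is annihilated by all $W_x^*$, then $W_x\mapsto W_x'$ extends to a $*$-homomorphism between the generated unital $C^*$-algebras.
\end{lemma}

\section{Proof of Theorem \ref{Thm-1}}\label{sec:proof 1}

The proof has four steps. We find the relations satisfied in the limit by $\sA_x$ and $\sP_\ell$, bound all representations of these relations, identify the extremal ones, and return to the random matrices.

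\smallskip
{\bf Step 1.} Let $\cA$ be the unital $*$-algebra with generators $A_x$ and $P_\ell$, indexed by the letters and the links, and with the relations below. We write $P_{xy}=P_\ell$ if $x,y$ are the ends of $\ell$, and $P_{xy}=0$ if they are not the ends of a link.
\begin{enumerate}
\item[(R1)] $A_x^*A_y=\delta_{xy}$ if $x\not\perp y$.
\item[(R2)] $A_xA_y=A_yA_x$ and $A_x^*A_y=A_yA_x^*+P_{xy}$ if $x\perp y$.
\item[(R3)] $P_\ell A_x=A_xP_\ell$ if $x\perp\ell$, and $P_\ell A_x=0$ otherwise.
\item[(R4)] $A_xP_\ell=A_yP_\ell$ if $x,y$ are the ends of $\ell$.
\item[(R5)] The $P_\ell$ are commuting projections, and $Q_\Sigma=\prod_{\ell\in\Sigma}P_\ell\prod_{\ell\notin\Sigma}(1-P_\ell)$ vanishes unless $\Sigma$ is a pattern.
\end{enumerate}
By (R1)--(R3), each product of the type $A^*A$, $PA$ or $A^*P$ is a combination of the product in the opposite order and of shorter words. Hence $\cA$ is spanned by the \emph{ordered monomials} $WpW'^*$, where $W,W'$ are words in the $A_x$ and $p$ is a word in the $P_\ell$, all possibly empty.

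A \emph{vacuum of type $\Sigma$} in a representation of $\cA$ is a unit vector $\xi$ such that $Q_\Sigma\xi=\xi$ and $A_x^*\xi=0$ for all $x$. These conditions determine the vector state of $\xi$ on ordered monomials. The cyclic representation generated by $\xi$ is therefore unique up to unitary equivalence. We denote it by $(\rho_\Sigma,\cF_\Sigma,\xi_\Sigma)$. The vectors $W\xi_\Sigma$ span a dense subspace of $\cF_\Sigma$, and (R3) gives
\begin{align}\label{eq-P-action}
 P_\ell W\xi_\Sigma=
 \begin{cases}
 W\xi_\Sigma&\text{if $\ell\in\Sigma$ and $x\perp\ell$ for every letter $x$ of $W$,}\\
 0&\text{otherwise.}
 \end{cases}
\end{align}

The next lemma shows in particular that $\rho_\Sigma$ exists for every pattern. Fix a free ultrafilter $\omega$ on the values of $n$. Consider the bounded sequences $(\eta_n)$ such that $\eta_n\in\cL_{p_n}$ for some sequence $p_n=o(N^\beta)$. Let $\cL_\omega$ be the Hilbert space obtained from them by separation and completion for the inner product $\lim_\omega\langle\eta_n,\zeta_n\rangle$. Note that (H) implies $N^\beta\to\infty$.

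\begin{lemma}\label{Lem-ultra}
The operators $\sA_x$ and $\sP_\ell$ define a representation of $\cA$ on $\cL_\omega$. For every pattern $\Sigma$, there are deterministic unit vectors $\xi_{\Sigma,n}\in\cW$, chosen independently of $\omega$, that form a vacuum of type $\Sigma$.
\end{lemma}

\begin{proof}
For $x=(i,u)$ and $y=(j,v)$, the commutation relations give
\begin{align}\label{eq-AA}
 \sA_x^*\sA_y=\delta_{ij}\sum_\nu E_{x,\nu}E_{y,\nu}
 +\sum_{\nu,\nu'}E_{x,\nu}E_{y,\nu'}\,\partial_{j,\nu'}^*\partial_{i,\nu}.
\end{align}
Suppose that $x\not\perp y$. The first term is then $\delta_{xy}$. The second term preserves $\cL_p$, and its matrix coefficient at $\zeta,\eta$ is $\sum_{\nu,\nu'}\langle\partial_{j,\nu'}\zeta,E_{x,\nu}E_{y,\nu'}\partial_{i,\nu}\eta\rangle$. By Lemma \ref{Lem-tensor}(3) and \eqref{ineq-number},
\begin{align*}
 \big\|(\sA_x^*\sA_y-\delta_{xy})|_{\cL_p}\big\|\le pN^{-\beta}.
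\end{align*}
Thus $\sA_x$ and $\sA_x^*$ induce mutually adjoint contractions on $\cL_\omega$, and (R1) holds.

If $x\perp y$, the matrices $E_{x,\nu}$ and $E_{y,\nu'}$ commute. Then $\sA_x$ and $\sA_y$ commute, and the second term of \eqref{eq-AA} is $\sA_y\sA_x^*$. Lemma \ref{Lem-tensor}(2) now gives (R2) and (R4). The first half of (R3) is clear. If $x\not\perp\ell$ and $\eta\in\cL_p$, then \eqref{ineq-number} and Lemma \ref{Lem-tensor}(4) give
\begin{align*}
 \|\sP_\ell\sA_x\eta\|^2\le(p+1)\sum_\nu\|\sP_\ell E_{x,\nu}\eta\|^2\le(p+1)N^{-2\beta}\|\eta\|^2,
\end{align*}
which proves the second half.

By Lemma \ref{Lem-tensor}(5), the limiting projections commute, and $Q_\Sigma=0$ if $\Sigma$ has a conflict. If $\Sigma$ has no conflict and $(j,u,v)$ satisfies the premise of \eqref{eq-closed}, then $\sP_{(j,u,v)}\ge\prod_{\ell\in\Sigma}\sP_\ell$. Hence $Q_\Sigma=0$ unless $(j,u,v)\in\Sigma$. This proves (R5).

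Let $\Sigma$ be a pattern. Define $\xi_{\Sigma,n}$ by placing a Bell vector on the legs $(a,u),(a,v)$ whenever $(u,v)\in M_a(\Sigma)$, the vector $e_1$ on the remaining legs of the positive copies, and $e_2$ on the remaining legs of the negative copies. It is a constant polynomial, so all $\sA_x^*$ annihilate it. It is fixed by $\sP_\ell$ for $\ell\in\Sigma$.

If $\ell=(i,u,v)\notin\Sigma$, then \eqref{eq-closed} provides $a\in J_i$ with $(u,v)\notin M_a(\Sigma)$. If both $u$ and $v$ are unmatched in $M_a(\Sigma)$, then $\sP_\ell\xi_{\Sigma,n}=0$, because $e_1\otimes e_2$ is orthogonal to the Bell vector. Otherwise $\ell$ conflicts with some $\ell'\in\Sigma$, and $\|\sP_\ell\xi_{\Sigma,n}\|=\|\sP_\ell\sP_{\ell'}\xi_{\Sigma,n}\|\le N^{-\beta}$.
\end{proof}

{\bf Step 2.} We show that the representations $\rho_\Sigma$ dominate all others. The idea is to compress by a maximal nonzero product of the $P_\ell$, which removes the defect in (R2).

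\begin{lemma}\label{Lem-universal}
For every representation $\psi$ of $\cA$ on a Hilbert space and every $q\in\cA$, we have $\|\psi(q)\|\le\max_\Sigma\|\rho_\Sigma(q)\|$.
\end{lemma}

\begin{proof}
The generators are isometries and projections, so $\cA$ has an enveloping $C^*$-algebra, and we may assume that $\psi$ is irreducible. Since the $Q_\Sigma$ sum to $1$, we can choose $\Sigma$ maximal for inclusion such that $\psi(Q_\Sigma)\ne0$. It is a pattern by (R5). Put
\begin{align*}
 P_\Sigma=\prod_{\ell\in\Sigma}P_\ell=\sum_{\Sigma'\supseteq\Sigma}Q_{\Sigma'}.
\end{align*}
The identity $P_\Sigma=Q_\Sigma$ holds in $\psi$ by maximality, and in $\rho_\Sigma$ by \eqref{eq-P-action}. In both representations, $P_\ell P_\Sigma$ therefore equals $P_\Sigma$ for $\ell\in\Sigma$, and $0$ for $\ell\notin\Sigma$.

Let $\Xi$ be the set of letters $x$ with $x\perp\ell$ for all $\ell\in\Sigma$. By (R3), $P_\Sigma$ commutes with $A_x$ for $x\in\Xi$, and $P_\Sigma A_x=0$ for $x\notin\Xi$. Expanding any $b\in\cA$ in ordered monomials, we find a $*$-polynomial $b'$ in the $A_x$, $x\in\Xi$, such that
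\begin{align*}
 P_\Sigma\,b\,P_\Sigma=b'P_\Sigma\quad\text{both in $\psi$ and in $\rho_\Sigma$.}
\end{align*}
A link with ends in $\Xi$ does not belong to $\Sigma$. By (R1) and (R2), the restrictions of $(A_x)_{x\in\Xi}$ to the range of $P_\Sigma$ thus form a Toeplitz family for the graph $(\Xi,\perp)$, in each of the two representations. In $\rho_\Sigma$, this range contains the vacuum. Lemma \ref{Lem-CL} now shows that
\begin{align*}
 \rho_\Sigma(b)\ge0\quad\Longrightarrow\quad\psi(P_\Sigma\,b\,P_\Sigma)\ge0 .
\end{align*}

Take $b=z^*(C^2-q^*q)z$, with $C=\|\rho_\Sigma(q)\|$ and $z\in\cA$. For a nonzero vector $\eta$ in the range of $\psi(P_\Sigma)$, we get $\|\psi(q)\psi(z)\eta\|\le C\|\psi(z)\eta\|$. The vectors $\psi(z)\eta$ are dense by irreducibility, so $\|\psi(q)\|\le C$.
\end{proof}

{\bf Step 3.} We identify $\rho_\Sigma$. Put $s_x=\rho_\Sigma(A_x+A_x^*)$ and $V_x=f(s_x)^{\epsilon(x)}$.

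\begin{lemma}\label{Lem-identify}
The vector $\xi_\Sigma$ is cyclic for the polynomials in the $s_x$. There is a unitary from $\ell^2(G^{\cU}/H_\Sigma)$ onto $\cF_\Sigma$ that sends the base point to $\xi_\Sigma$, carries $\lambda_\Sigma(g_x)$ to $V_x$, and carries $s_x^\Sigma$ to $s_x$.
\end{lemma}

\begin{proof}
Write $\xi=\xi_\Sigma$. We have $A_xW\xi=s_xW\xi-A_x^*W\xi$, and $A_x^*W\xi$ is a combination of shorter words applied to $\xi$. The first claim follows by induction on the length.

For $x\perp y$, relation (R2) gives $[s_x,s_y]=P_{xy}-P_{yx}=0$. Hence $g_x\mapsto V_x$ defines a unitary representation $V$ of $G^{\cU}$. If $x,y$ are the ends of a link in $\Sigma$, then $s_x\xi=s_y\xi$ by (R4). As $s_x$ and $s_y$ commute, we get $f(s_x)\xi=f(s_y)\xi$, and so $V_xV_y\xi=\xi$. Thus $H_\Sigma$ fixes $\xi$.

We now show that $V(g)\xi\perp\xi$ for $g\notin H_\Sigma$. We may assume that $g=g_{x_1}^{n_1}\cdots g_{x_d}^{n_d}$, with $d\ge1$, has the fewest syllables in $gH_\Sigma$. Let $\cE_j$ be the closed span of the vectors $A_{x_j}^{p_j}\cdots A_{x_d}^{p_d}\xi$ with all exponents at least one, and let $\cE_{d+1}=\bC\xi$. We claim that
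\begin{align}\label{eq-kill}
 A_{x_j}^*\cE_{j+1}=0,\qquad1\le j\le d.
\end{align}
Move $A_{x_j}^*$ to the right by (R1) and (R2). A nonzero term can arise only at a position $r>j$ such that $x_{j+1},\dots,x_{r-1}\perp x_j$, and only in two ways.
\begin{itemize}
\item We have $x_r=x_j$. Then the syllables $j$ and $r$ of $g$ can be merged.
\item The letters $x_j,x_r$ are the ends of a link $\ell$, and the term containing $P_\ell$ survives. By \eqref{eq-P-action}, this forces $\ell\in\Sigma$ and $x_{r+1},\dots,x_d\perp\ell$. Then $g(g_{x_j}g_{x_r})^{-n_j}\in gH_\Sigma$ can be written with fewer than $d$ syllables.
\end{itemize}
Both cases contradict minimality, which proves \eqref{eq-kill}.

If $\eta$ is a unit vector with $A_x^*\eta=0$, then $(A_x^p\eta)_{p\ge0}$ is orthonormal, and $s_x$ acts on its span as the unilateral shift plus its adjoint. The spectral measure of $s_x$ at $\eta$ is thus semicircular, and that of $V_x$ is uniform on the circle. It follows that every nonzero power of $V_x$ maps $\eta$ into the closed span of $(A_x^p\eta)_{p\ge1}$. With \eqref{eq-kill}, we obtain $V_{x_j}^{n_j}\cE_{j+1}\subseteq\cE_j$. Hence $V(g)\xi\in\cE_1$, which is orthogonal to $\xi$.

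Consequently, $\delta_{gH_\Sigma}\mapsto V(g)\xi$ is an isometry that intertwines $\lambda_\Sigma$ with $V$. The homomorphism $G^{\cU}\to\bZ$ given by $g_x\mapsto\epsilon(x)$ vanishes on $H_\Sigma$, so $\langle g_x\rangle$ acts freely on $G^{\cU}/H_\Sigma$. Thus $V_x$ has no fixed vector in the range of the isometry, and $s_x$ agrees with $\varphi(V_x^{\epsilon(x)})$ on that range. The range is therefore invariant under all $s_x$. By the first claim, it is all of $\cF_\Sigma$.
\end{proof}

{\bf Step 4.} In view of Lemma \ref{Lem-identify}, Theorem \ref{Thm-1} is contained in the following statement, which also keeps track of the projections.

\begin{lemma}\label{Lem-strong}
For every non-commutative polynomial $q$, in probability,
\begin{align*}
 \big\|q\big((X_x),(\sP_\ell)\big)\big\|\longrightarrow
 C:=\max_\Sigma\big\|\rho_\Sigma\big(q((A_x+A_x^*),(P_\ell))\big)\big\|.
\end{align*}
\end{lemma}

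\begin{proof}
Replacing $q$ by $q^*q$, we may assume that $q$ is self-adjoint. Let $d$ be its degree. We write $q_n$ for its value at the matrices and $\rho_\Sigma(q)$ for its value on $\cF_\Sigma$, and similarly for other polynomials.

By (H), we can choose integers $p=p_n$ with $m\ln N=o(p)$ and $p=o(N^\beta)$. Multiplication by $q_n$ is a fixed $*$-polynomial in the $\sA_x$ and $\sP_\ell$. Apply Lemmas \ref{Lem-ultra} and \ref{Lem-universal} to unit vectors that attain its norm on $\cL_{dp}$. Since $\omega$ is arbitrary, this norm is at most $C+o(1)$. Summing over an orthonormal basis $(\zeta)$ of $\cW=\cL_0$, we get
\begin{align*}
 \bE\|q_n\|^{2p}\le\bE\Tr q_n^{2p}=\sum_\zeta\|q_n^p\zeta\|_{L^2}^2\le N^{m|\cU|}\,(C+o(1))^{2p}.
\end{align*}
As $m\ln N=o(p)$, Markov's inequality shows that $\|q_n\|\le C+\delta$ with probability tending to one, for every $\delta>0$.

For the lower bound, fix a pattern $\Sigma$ and a polynomial $b$. By Lemma \ref{Lem-ultra}, the expectation of $\langle\xi_{\Sigma,n},b_n\xi_{\Sigma,n}\rangle$ tends to $\langle\xi_\Sigma,\rho_\Sigma(b)\xi_\Sigma\rangle$. The gradient of this random variable is a fixed finite linear combination of vectors $(\langle\eta,E_{x,\nu}\zeta\rangle)_\nu$, where $\eta$ and $\zeta$ are monomials applied to $\xi_{\Sigma,n}$. Each moment of the norm of a GUE matrix is bounded uniformly in the dimension. The Gaussian Poincar\'e inequality and Lemma \ref{Lem-tensor}(1) thus bound the variance by $O(N^{-\beta})$, and the random variable converges in probability.

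We use this with $b=z^*z$ and $b=z^*q^2z$, where $z$ is a polynomial with $\rho_\Sigma(z)\xi_\Sigma\ne0$. It gives
\begin{align*}
 \|q_n\|\ge\frac{\|q_nz_n\xi_{\Sigma,n}\|}{\|z_n\xi_{\Sigma,n}\|}
 \longrightarrow\frac{\|\rho_\Sigma(q)\rho_\Sigma(z)\xi_\Sigma\|}{\|\rho_\Sigma(z)\xi_\Sigma\|}.
\end{align*}
By the cyclicity in Lemma \ref{Lem-identify}, the supremum of the right-hand side over $z$ and $\Sigma$ is $C$.
\end{proof}

\section{Proof of Theorem \ref{Thm-2} and Corollary \ref{Coro-1}}\label{sec:proof 2}

We pass to unitaries, remove the invariant vectors, and decompose the limit into orbits.

\smallskip
{\bf Step 1.} As in \cite{CM}, we couple $X_{J_i}$ and $U_{J_i}$ so that they have the same Haar distributed eigenvectors, with the eigenvalues of $X_{J_i}$ and the eigenangles of $U_{J_i}$ in $[0,2\pi)$ both in increasing order. The two empirical distribution functions converge uniformly in probability, to $F$ and to the uniform distribution function. Hence $\|U_{J_i}-f(X_{J_i})\|\to0$, and so $\|U_x-f(X_x)^{\epsilon(x)}\|\to0$, in probability.

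With probability tending to one, all $\|X_x\|$ are at most $3$, and $f$ is a uniform limit of polynomials on $[-3,3]$. Lemmas \ref{Lem-identify} and \ref{Lem-strong} therefore give, for every $*$-polynomial $q$,
\begin{align}\label{eq-Haar}
 \big\|q\big((U_x),(\sP_\ell)\big)\big\|\longrightarrow
 \max_\Sigma\big\|q\big((\lambda_\Sigma(g_x)),(\rho_\Sigma(P_\ell))\big)\big\|
\end{align}
in probability, where $\cF_\Sigma$ is identified with $\ell^2(G^{\cU}/H_\Sigma)$.

\smallskip
{\bf Step 2.} Identify the colors $1,\dots,\kappa$ with the perfect matchings $\sigma$ between $\cU_+$ and $\cU_-$. Let $\Sigma_\sigma$ be the pattern with $M_a=\sigma$ for all $a$. Because the $J_i$ cover $[m]$, the product $\prod_{\ell\in\Sigma_\sigma}\sP_\ell$ is the rank one projection onto $\xi_{\Sigma_\sigma,n}$. By Schur--Weyl duality, these $\kappa$ vectors span the invariant vectors of the unitary group of $\cH$. Their pairwise inner products are at most $N^{-m}$. The projection onto the invariant vectors is thus $\sum_\sigma\prod_{\ell\in\Sigma_\sigma}\sP_\ell+o(1)$ in norm.

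No pattern strictly contains $\Sigma_\sigma$, and every letter is an end of a link of $\Sigma_\sigma$. By \eqref{eq-P-action}, the operator $\rho_\Sigma(\prod_{\ell\in\Sigma_\sigma}P_\ell)$ is the projection onto $\xi_\Sigma$ if $\Sigma=\Sigma_\sigma$, and is zero otherwise. It now follows from \eqref{eq-Haar} that $\|\pi_{t_+,t_-}(z)\|$ converges to the norm of $z$ on $\ell^2(\Omega)$, where
\begin{align*}
 \Omega=\Big(\bigsqcup_\Sigma G^{\cU}/H_\Sigma\Big)\setminus\{\text{the base points of the $G^{\cU}/H_{\Sigma_\sigma}$}\}
\end{align*}
and $G$ acts diagonally. The removed points are fixed by $G$. The limit is therefore the supremum of $\|\lambda_{G/K}(z)\|$ over the stabilizers $K$ of points of $\Omega$.

\smallskip
{\bf Step 3.} Let $\Sigma$ be the pattern of matchings $(M_a)$. Let $c(a)=M_a$ if $M_a$ is perfect, and $c(a)=0$ otherwise. For $u\in\cU_+$ and $v\in\cU_-$, put
\begin{align*}
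 S_{uv}=\{i:(i,u,v)\in\Sigma\},\qquad S_u=\bigcup_{v'}S_{uv'},\qquad S_v=\bigcup_{u'}S_{u'v},\qquad r_{uv}=r_{S_{uv}}.
\end{align*}
An index $i$ lies in $S_u$ for all $u\in\cU$ exactly when $\bigcap_{a\in J_i}M_a$ is perfect. Hence $\bigcap_{u\in\cU}S_u=S(c)$. Since $\Sigma$ has no conflict, $G_{S_u}$ is the direct product of the $G_{S_{uv}}$ over $v$, and similarly for $G_{S_v}$. It follows that
\begin{align}\label{eq-H}
 H_\Sigma=\Big\{h\in\prod_{u\in\cU}G_{S_u}:\ r_{uv}(h_u)=r_{uv}(h_v)\text{ for all }(u,v)\in\cU_+\times\cU_-\Big\}.
\end{align}
In particular, the stabilizer of the base point is $\bigcap_uG_{S_u}=G_{S(c)}$.

Every admissible coloring arises in this way, by taking $M_a=\emptyset$ where $c(a)=0$. The resulting pattern is not one of the $\Sigma_\sigma$, so its base point belongs to $\Omega$. This proves that the limit is at least the maximum in Theorem \ref{Thm-2}.

For the reverse inequality, let $K$ be the stabilizer of a point $wH_\Sigma\in\Omega$. By \eqref{eq-H}, $K$ is contained in $\bigcap_{u\in\cU}w_uG_{S_u}w_u^{-1}$. By Lemma \ref{Lem-intersection}, after moving the point within its orbit, we may assume that this intersection is $G_R$, with $R=S(c)\cap L^\perp$ for some $L$. By \eqref{eq-H} again, an element $g\in G_R$ lies in $K$ if and only if, for all $(u,v)$,
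\begin{align*}
 r_{uv}(w_u^{-1}gw_u)=r_{uv}(w_v^{-1}gw_v).
\end{align*}
This says that $r_{uv}(g)$ commutes with $y_{uv}=r_{uv}(w_vw_u^{-1})$. Since $g\in G_{S_u}$, and $G_{S_{uv}}$ is a direct factor of $G_{S_u}$, it is equivalent to ask that $g$ commute with $y_{uv}$. Hence
\begin{align*}
 K=G_R\cap\bigcap_{u,v}Z(y_{uv}).
\end{align*}

Replace each $Z(y_{uv})$ in this intersection by the subgroup given by Lemma \ref{Lem-Servatius}. We obtain a normal subgroup $K_0$ of $K$ with abelian quotient. By Lemma \ref{Lem-intersection}, $K_0$ is conjugate to $G_{S(c)\cap L_0^\perp}$ for some $L_0$, which is nonempty unless all $y_{uv}$ are trivial. Moreover $S(c)\cap L_0^\perp=S(c')$, where $c'$ is obtained from $c$ by giving the color $0$ to the legs in $\bigcup_{j\in L_0}J_j$.

The coloring $c'$ is admissible. Otherwise we would have $L_0=\emptyset$ and $\Sigma=\Sigma_\sigma$ for some $\sigma$. For $(u,v)\in\sigma$, the map $r_{uv}$ would be the identity, and $y_{uv}=1$ would give $w_u=w_v$. Then $wH_\Sigma$ would be one of the removed base points. By \eqref{ineq-amenable}, we conclude that $\|\lambda_{G/K}(z)\|\le\|\lambda_{G/G_{S(c')}}(z)\|$ with $c'$ admissible. This proves Theorem \ref{Thm-2}. \qed

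\begin{proof}[Proof of Corollary \ref{Coro-1}]
Write $S^a=\{i:a\notin J_i\}$ and $S^T=\{i:J_i\subseteq T\text{ or }J_i\cap T=\emptyset\}$. The spectral radius of the random walk is $\varrho(S)=\lim_p\mu^{*2p}(G_S)^{1/2p}$, which is increasing in $S$.

(1) For $t=1$, an admissible coloring vanishes at some $a$, and then $S(c)\subseteq S^a$. Equality holds if $a$ is its only zero. For $t\ge2$, an admissible coloring satisfies $S(c)\subseteq S^T$, where $T=\{a\}$ if $c(a)=0$, and $T$ is a color class if $c$ has no zero. Conversely, $S^T=S(c)$ when $c$ takes one nonzero value on $T$ and another on its complement. It remains to apply Theorem \ref{Thm-2}.

(2) We adapt the trace argument of \cite{Has}, using the inner product given by the normalized trace $\tr$. Let $(Y_\nu)$ be an orthonormal basis, containing $I$, of the $N^2$-dimensional space of matrices acting on the leg $a$. Let $\tr_a$ be the normalized partial trace over that leg. For every unitary $V$ on $\cH$,
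\begin{align*}
 \sum_\nu\tr(Y_\nu^*VY_\nu V^*)=N^2\tr\big(\tr_a(V)\tr_a(V)^*\big)\ge0,
\end{align*}
and this equals $N^2$ if $V$ acts trivially on the leg $a$. Expanding $\Phi^{2p}$, we get
\begin{align*}
 1+N^2\Lambda_1^{2p}\ge\sum_\nu\langle Y_\nu,\Phi^{2p}(Y_\nu)\rangle\ge N^2\mu^{*2p}(G_{S^a}).
\end{align*}
Now let $n\to\infty$ and then $p\to\infty$.

For $t=2$, let $Y$ be the unitary on $\cH\otimes\cH$ that flips the legs in $T$. We can write $Y=\sum_\nu B_\nu\otimes B_\nu$ with Hermitian $B_\nu$, so that
\begin{align*}
 \tr\big(YV^{\otimes2}Y(V^*)^{\otimes2}\big)=\sum_{\nu,\nu'}\big(\tr(B_\nu VB_{\nu'}V^*)\big)^2\ge0.
\end{align*}
This equals $1$ if $V$ is a tensor product across $T$ and its complement. The inner products of $Y$ with the identity and with the full flip are at most $1/N$, so its invariant component has norm $O(1/N)$. Hence $\Lambda_2^{2p}\ge\mu^{*2p}(G_{S^T})-O(N^{-2})$, and we conclude as before. For $t>2$, the map $Y\mapsto Y\otimes I$ embeds $\pi_{2,2}$ in $\pi_{t,t}$, so $\Lambda_t\ge\Lambda_2$.

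(3) Let $c$ be admissible. By connectedness there is $i\notin S(c)$, and there is $j\ne i$ with $J_i\cap J_j\ne\emptyset$. The group $G_{\{i,j\}}$ is free of rank two. By Lemma \ref{Lem-intersection}, it acts on $G/G_{S(c)}$ with cyclic or trivial stabilizers. Then \eqref{ineq-Kesten} gives $2k\varrho(S(c))\le2(k-2)+2\sqrt3$, which is the first claim.

The function $f$ is $2$-Lipschitz, so $\|[f(X_i),Y]\|_2\le2\|[X_i,Y]\|_2$, as one sees in an eigenbasis of $X_i$. With the coupling of Step 1, we get, uniformly over traceless $Y$ with $\|Y\|_2=1$,
\begin{align*}
 4\sum_i\|[X_i,Y]\|_2^2\ge\sum_i\|[U_i,Y]\|_2^2-o(1)=2k\langle Y,Y-\Phi(Y)\rangle-o(1)\ge2k(1-\Lambda_1)-o(1),
\end{align*}
where the errors tend to zero in probability. The second claim follows from the first.
\end{proof}

The two limits in Corollary \ref{Coro-1} can differ. Take $m=2$, with $r$ supports equal to $\{1\}$, $r$ supports equal to $\{2\}$, and one support equal to $\{1,2\}$. Testing on the base point gives $\varrho(S)\ge|S|/k$, so $\lim\Lambda_2\ge2r/(2r+1)$. On the other hand, the $r$ generators with support $\{a\}$ generate a free group that acts freely on $G/G_{S^a}$. By \eqref{ineq-Kesten}, $\lim\Lambda_1\le(r+1+\sqrt{2r-1})/(2r+1)$, which is strictly smaller for $r\ge4$.

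\section{Proof of Theorem \ref{Thm-3}}\label{sec:proof 3}

Here $G$ is the free group of rank $k$, and we take $t_+=t_-=1$. Links are then indices $i\in[k]$, patterns are subsets $S\subseteq[k]$, and $H_S=\{(g,g):g\in G_S\}$. Under the identification of $\cW$ with $\bM_{N^m}(\bC)$, the channel $\Phi$ is the action of $\mu$. Let $\Phi_S$ be the diagonal action of $\mu$ on $\cF_S=\ell^2((G\times G)/H_S)$, and let $\varrho_0=\sqrt{2k-1}/k$.

\smallskip
{\bf Step 1.} We compute the spectrum of $\Phi_S$ outside $[-\varrho_0,\varrho_0]$. Every orbit other than that of the base point contains a point $(1,y)H_S$ with $y\ne1$. Its stabilizer is $G_S\cap Z(y)$, which is cyclic or trivial. By \eqref{ineq-Kesten}, these orbits contribute nothing outside $[-\varrho_0,\varrho_0]$.

The orbit of the base point is $G/G_S$. Put $r=|S|$. For $r=k$ the orbit is a single point, with eigenvalue $1=\vartheta_k$. For $r<k$, its Schreier graph is a tree with $r$ loops added at the root. The root has $2(k-r)$ children, and every other vertex has $2k-1$ children.

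The functions of the distance $d$ to the root form an invariant subspace. A function in its orthogonal complement vanishes at the root, so it is supported on a forest of degree at most $2k$. Hence $\Phi_S$ has norm at most $\varrho_0$ on this complement.

On radial functions, $2k\Phi_S$ is a finite rank perturbation of the Jacobi matrix with zero diagonal and constant off-diagonal entries $\sqrt{2k-1}$. Its spectrum outside $[-2k\varrho_0,2k\varrho_0]$ thus consists of eigenvalues. Write such an eigenvalue as $b+(2k-1)/b$, with $b$ real and $|b|>\sqrt{2k-1}$. The equations away from the root force a square summable eigenfunction to be a multiple of $b^{-d}$. The equation at the root reads
\begin{align*}
 2r+\frac{2(k-r)}b=b+\frac{2k-1}b,\qquad\text{that is,}\qquad(b-1)(b-2r+1)=0.
\end{align*}
We conclude that $\Phi_S$ has spectrum outside $[-\varrho_0,\varrho_0]$ exactly when $|S|$ is supercritical. That part of the spectrum is then the simple eigenvalue $\vartheta_{|S|}$, and its eigenvector is not orthogonal to $\xi_S$.

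\smallskip
{\bf Step 2.} For supercritical $r$, the numbers $\vartheta_r$ are distinct and larger than $\varrho_0$. Take $\delta$ so small that the closed $\delta$-neighborhoods of these numbers and of $[-\varrho_0,\varrho_0]$ are pairwise disjoint. By polynomial approximation, \eqref{eq-Haar} extends to expressions involving continuous functions of $\Phi$. Step 1 thus shows that, with probability tending to one, the spectrum of $\Phi$ lies in the union of these neighborhoods.

Fix a supercritical $r$, so that $r\geq 2$. Let $h$ be a continuous function equal to $1$ on the neighborhood of $\vartheta_r$ and to $0$ on the others. On the above event, $h(\Phi)$ is the spectral projection whose rank we want. We compare it with
\begin{align*}
 \mathsf R=\sum_{S'\subseteq[k],\,|S'|=r}\ \prod_{i\in S'}\sP_i\prod_{i\notin S'}(I-\sP_i).
\end{align*}
Decompose each leg as $\bM_N(\bC)=\bC I\oplus(\bC I)^\perp$. Then $\bM_{N^m}(\bC)$ is an orthogonal sum of subspaces indexed by the set $T$ of traceless legs. The subspace of $T$ has dimension $(N^2-1)^{|T|}$. On it, $\sP_i$ is the identity if $J_i\cap T=\emptyset$, and zero otherwise. Hence $\mathsf R$ is a projection of rank $D_r$.

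Since the supports intersect pairwise, \eqref{eq-P-action} shows that $\rho_S(P_i)$ is the projection onto $\xi_S$ for $i\in S$, and zero for $i\notin S$. The counterpart $R_S$ of $\mathsf R$ on $\cF_S$ is thus the projection onto $\xi_S$ if $|S|=r$, and zero otherwise. By Step 1, $h(\Phi_S)$ and $R_S$ are either both zero, or are the projections onto two non-orthogonal lines. Therefore
\begin{align*}
 \|h(\Phi)-\mathsf R\|\longrightarrow\max_S\|h(\Phi_S)-R_S\|<1
\end{align*}
in probability. Two projections at distance less than one have the same rank. So $h(\Phi)$ has rank $D_r$ with probability tending to one. \qed

\section{Open questions and perspectives}\label{sec:open}

Once conjugates are included, the strong limit of a tensor model depends on which subfamilies miss a leg, and from the second tensor power on, it depends on the cuts. We mention three questions that our method does not settle.

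(1) Does Corollary \ref{Coro-1} persist when $t$ grows with the dimension? For a single leg this is known in a polynomial range of $t$ \cite{MS,CGV}. Our passage from GUE to Haar matrices, and the use of one limiting algebra, both require $t$ to be fixed.

(2) What is the limit when two supports share a subsystem of bounded dimension, such as one qubit? Relations (R1), (R3) and (R5) then acquire corrections that do not vanish.

(3) How do the $D_r$ eigenvalues near $\vartheta_r$ fluctuate? The number $D_r$ can stay bounded or grow like a power of $N$, so we expect several regimes.

\end{document}
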